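# Random projections of frames and the $\gamma_1$ functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $U$ be a uniformly random rotation of $\mathbb R^n$, let $T$ be a set of orthonormal $m$-frames, and let $f$ be 1-Lipschitz in the Hilbert–Schmidt norm. We prove that, with probability at least $1/2$, all the values $f(UV)$, $V\in T$, lie within $C(1+\sqrt{\gamma_1(T)})/\sqrt n$ of their mean, where $\gamma_1$ is computed in the operator norm. If the dimensions are allowed to be large, this is sharp over every finite metric space of diameter at most 2. Thus the $\gamma_2$ bound known for unit vectors fails for frames. We show that it is restored for convex Lipschitz functions of identically distributed, jointly Gaussian vectors. As applications, we obtain Dvoretzky-type theorems without logarithmic loss on Stiefel manifolds and for arbitrary Lipschitz functions on the complex sphere.

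## 1 Introduction

Let $\Gamma$ be a random $k\times n$ matrix with independent, isotropic, subgaussian rows, and let $T\subset S^{n-1}$. Klartag and Mendelson [5] showed that the distortion of $T$ under $\Gamma$ is controlled by Talagrand's functional $\gamma_2(T)$. A direct chaining argument would also produce $\gamma_1(T)$. They eliminate that term by using the fact that the functions indexing their process all have the same $L_2$ norm. We use the following normalization of these functionals.

**Definition 1.1** Given a metric space $(T,d)$, put
$$\gamma_\alpha(T,d)=\inf\sup_{t\in T}\sum_{s\ge0}2^{s/\alpha}d(t,T_s).$$
The infimum runs over sequences $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$.

The last section of [5] gives a second proof for Gaussian operators and random orthogonal projections, based on an idea of Schechtman [13]. If $s,t$ are unit vectors, then $s+t\perp s-t$. One conditions on the image of $s+t$ and applies concentration to the image of $s-t$. This works for any Lipschitz function (see [2, Appendix A]), and together with generic chaining it gives the following.

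**Theorem 1.2** [13, 5] *Let $U$ be Haar distributed on $SO(n)$, $n\ge3$. For every $T\subset S^{n-1}$ and every 1-Lipschitz $f:S^{n-1}\to\mathbb R$ with mean $\bar f$,*
$$\mathbb E\sup_{t\in T}f(Ut)-\bar f\le C\,\frac{\gamma_2(T)}{\sqrt n}.$$

We ask what happens when each unit vector is replaced by an orthonormal frame. For $m<n$, let $\mathbb V_{n,m}$ be the set of $n\times m$ matrices with orthonormal columns, and put $\mathbb V_{n,n}=SO(n)$. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. Lipschitz constants refer to $|\cdot|$, whereas *sets of frames are metrized by $\|\cdot\|$*.

The matrices $UV$, $V\in\mathbb V_{n,m}$, still have a common law, but Schechtman's argument breaks down. Indeed, $(V+V')^{\mathsf T}(V-V')$ vanishes only if $V^{\mathsf T}V'$ is symmetric, and this already fails when a 2-frame is turned slightly in its own plane. It turns out that $\gamma_1$ reappears, under a square root.

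**Theorem 1.3** *Let $n\ge3$, $1\le m\le n$ and $T\subset\mathbb V_{n,m}$. Let $f:\mathbb V_{n,m}\to\mathbb R$ be 1-Lipschitz with mean $\bar f$. If $U$ is Haar distributed on $SO(n)$, then*
$$\mathbb E\sup_{V\in T}f(UV)-\bar f\le C\sqrt{\frac{\gamma_1(T)}n}.\tag{1}$$
*Moreover, for every $u>0$, with probability at least $1-2e^{-cu^2}$,*
$$\sup_{V\in T}|f(UV)-\bar f|\le\frac{C\sqrt{\gamma_1(T)}+u}{\sqrt n}.$$

The constants do not depend on $m$. The case $m=n$ covers all Lipschitz functions on $SO(n)$ and all sets of translates.

We will also see that the increments of this process are subgaussian with respect to $\sqrt{\|V-V'\|/n}$. Generic chaining then gives a bound in terms of $\gamma_2(T,\sqrt d)$, the kind of parameter that occurs in [5, Theorem 3.3]. That parameter is an $\ell_1$-sum of the numbers $\sqrt{2^sd(t,T_s)}$, while (1) involves only their $\ell_2$-sum.

The $\ell_2$-sum is the correct answer, which is easiest to state in Gaussian terms. A *Gaussian family over* $(T,d)$ is a family $X_t=A_tg$, where $g$ is a standard Gaussian vector in some $\mathbb R^N$ and the operators $A_t:\mathbb R^N\to\mathbb R^k$ satisfy
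$$A_tA_t^{\mathsf T}=\mathrm{Id},\qquad\|A_s-A_t\|\le d(s,t).$$
The basic example is $(\Gamma V)_{V\in T}$, for a standard Gaussian matrix $\Gamma$ and a set of frames $T$. Let $\Delta(T,d)$ be the supremum of
$$\mathbb E\sup_{t\in T}\big(f(X_t)-\mathbb Ef(X_t)\big)$$
over all Gaussian families over $(T,d)$, in all dimensions, and all 1-Lipschitz $f$.

**Theorem 1.4** *For every finite metric space $(T,d)$ of diameter at most 2,*
$$c\sqrt{\gamma_1(T,d)}\le\Delta(T,d)\le C\sqrt{\gamma_1(T,d)}.$$

The proof also shows that $\sqrt{\gamma_1(T,d)/n}$ is attained in (1), up to a constant, by a 1-Lipschitz image of $T$ in some $\mathbb V_{n,m}$. For $N$ points at mutual distance $\delta$, one has $\sqrt{\gamma_1}\sim\sqrt{\delta\log N}$ and $\gamma_2\sim\delta\sqrt{\log N}$. Hence Theorem 1.2, which is the better bound when $m=1$, does not extend to frames.

In the Gaussian setting, $\gamma_1$ can be removed again if $f$ is convex.

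**Theorem 1.5** *Let $(X_t)_{t\in T}$ be a finite family of centered, jointly Gaussian, identically distributed vectors in $\mathbb R^k$. Let $f:\mathbb R^k\to\mathbb R$ be convex, with all its subgradients in a compact convex set $\Lambda$, and put*
$$d_\Lambda(s,t)=\sup_{u\in\Lambda}\|\langle u,X_s-X_t\rangle\|_{L_2}.$$
*Then for all $s,t\in T$ and $b\in\mathbb R$,*
$$\mathbb E\exp\big(b(f(X_s)-f(X_t))\big)\le\exp\big(\pi^2b^2d_\Lambda^2(s,t)/8\big).\tag{2}$$
*Consequently, $\mathbb E\sup_{s,t}|f(X_s)-f(X_t)|\le C\gamma_2(T,d_\Lambda)$.*

If $f$ is a norm, one takes $\Lambda$ to be the dual ball, and $d_\Lambda^2(s,t)$ is the weak variance of $X_s-X_t$. The case $X_t=\Gamma t$, $t\in S^{n-1}$, is Schechtman's inequality, on which the matrix deviation inequality for general norms rests [16, Section 11.1]. For the *Euclidean* norm, $\gamma_2$ bounds are known for subgaussian entries and without equality of laws [6, 8]. For general convex functions, equality of laws cannot be dropped, as we show at the end of Section 3. We make no claim here about general subgaussian operators.

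Our first application is a Dvoretzky-type theorem for frames.

**Corollary 1.6** *Let $f:\mathbb V_{n,m}\to\mathbb R$ be 1-Lipschitz, $n\ge3$, and suppose that $m\le k<n$ and $km\le c\varepsilon^2n$. With probability at least $1-2e^{-c'\varepsilon^2n}$, a uniformly random $k$-dimensional subspace $E$ satisfies $|f(V)-\bar f|\le\varepsilon$ for all frames $V$ lying in $E$.*

The condition on $km$ is optimal. The classical net argument [10] requires $km\log(2+\sqrt m/\varepsilon)\le c\varepsilon^2n$. For $m=1$, the logarithm was removed by Gordon [4] and Schechtman [13].

Aubrun, Szarek and Werner [2, Theorem 4] proved the complex analogue of the case $m=1$ for *circled* functions, that is, those with $f(e^{i\theta}x)=f(x)$. They observed that this assumption can matter only for very small $\varepsilon$, and left open whether it can be removed entirely. Our second application removes it.

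**Corollary 1.7** *Let $f$ be any real 1-Lipschitz function on the unit sphere of $\mathbb C^n$, and let $1\le k\le n$ satisfy $k\le c\varepsilon^2n$. With probability at least $1-3e^{-c'\varepsilon^2n}$, one has $|f-\bar f|\le\varepsilon$ on the unit sphere of a uniformly random complex subspace of dimension $k$.*

The letters $c,c',C$ stand for positive absolute constants, possibly different at each occurrence. We write $a\sim b$ if $cb\le a\le Cb$.

## 2 Chaining along the heat flow

We bound a supremum by studying the law of the point at which it is attained. Controlling the bias of such a choice by entropy is an idea used by Russo and Zou [12], and it was combined with chaining in [1]. In our argument each level of the chain is matched with a time in the heat flow. Theorem 1.3 will follow from the next statement.

**Proposition 2.1** *Let $n\ge3$, let $T\subset\mathbb V_{n,m}$ be finite, and let $\tau=\tau(U)$ be a measurable choice of an element of $T$. Then $U\tau$ can be coupled with a uniformly distributed frame $Y$ so that*
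$$\mathbb E|U\tau-Y|^2\le C\gamma_1(T)/n.$$

Let $\mathfrak g$ be the space of skew-symmetric $n\times n$ matrices, with inner product $\operatorname{tr}(a^{\mathsf T}b)$. Sums over $e$ range over the orthonormal basis $(E_{ij}-E_{ji})/\sqrt2$, $i<j$. For $J\in\mathfrak g$ one computes $\sum_ee^2=-\frac{n-1}2\mathrm{Id}$ and $\sum_eeJe=-J/2$, so
$$\sum_e[e,[J,e]]=(n-2)J.\tag{3}$$

Put $L_a\varphi(x)=\frac d{d\theta}\varphi(xe^{\theta a})|_{\theta=0}$. These vector fields on $SO(n)$ are divergence free, and $[L_a,L_b]=L_{[a,b]}$. The Riemannian distance $\rho$ is bi-invariant and satisfies $|x-y|\le\rho(x,y)\le\frac\pi2|x-y|$. We write $W_2$ for the associated Wasserstein distance and $\lambda$ for the Haar probability measure.

The heat semigroup $P_r$ has generator $\frac12\sum_eL_e^2$ and commutes with left and right translations. For a probability measure $\mu=h\lambda$, set
$$\mu_r=(P_rh)\lambda,\qquad H(\mu)=\int h\log h\,d\lambda,\qquad I(\mu)=\int\frac{|\nabla h|^2}h\,d\lambda.$$

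The Ricci curvature of $SO(n)$ equals $(n-2)/4$, and we use some standard consequences [3, Chapter 5]. A 1-Lipschitz function exceeds its mean by $u/\sqrt n$ with probability at most $e^{-cu^2}$. The function $r\mapsto I(\mu_r)=-2\frac d{dr}H(\mu_r)$ is non-increasing, and
$$I(\mu_r)\le\frac{2H(\mu)}r,\qquad H(\mu_r)\le e^{-(n-2)r/4}H(\mu).\tag{4}$$
Finally, positive functions $\psi$ satisfy the log-Harnack inequality
$$P_r(\log\psi)(x)\le\log P_r\psi(y)+\rho^2(x,y)/(2r).$$
Take $\psi$ to be the density of $\mu_r$ and integrate against an optimal coupling of $\mu$ and $\mu'$. Since $\int\log P_r\psi\,d\mu'\le H(\mu')$, we obtain
$$H(\mu_r)\le H(\mu')+\frac{W_2^2(\mu,\mu')}{2r}.\tag{5}$$

We also use the following elementary fact [17]. If smooth positive probability densities satisfy $\partial_\theta h_\theta+\operatorname{div}(h_\theta\xi_\theta)=0$ for smooth vector fields $\xi_\theta$, then the curve $h_\theta\lambda$ has $W_2$-speed at most $(\int|\xi_\theta|^2h_\theta\,d\lambda)^{1/2}$.

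The first lemma replaces Schechtman's conditioning. Write $\mu O$ for the image of $\mu$ under $x\mapsto xO$. The obvious coupling gives $W_2(\mu,\mu e^J)\le|J|$. A different flow of mass costs only the operator norm of $J$.

**Lemma 2.2** *If $\mu$ has a smooth positive density and $J\in\mathfrak g$, then*
$$W_2(\mu,\mu e^J)\le\frac{4\|J\|}{n-2}\sqrt{I(\mu)}.$$

**Proof.** The matrix $(\langle[J,e],e'\rangle)_{e,e'}$ is skew-symmetric. By (3),
$$\sum_eL_eL_{[J,e]}=\frac12\sum_e[L_e,L_{[J,e]}]=\frac{n-2}2L_J.$$
Therefore the density $h_\theta(x)=h(xe^{-\theta J})$ of $\mu e^{\theta J}$ satisfies
$$\partial_\theta h_\theta=-L_Jh_\theta=-\sum_eL_e(h_\theta\xi_{\theta,e}),\qquad\xi_{\theta,e}=\frac2{n-2}L_{[J,e]}\log h_\theta.$$
Since $|[J,a]|\le2\|J\||a|$, we have $|\xi_\theta|\le\frac{4\|J\|}{n-2}|\nabla\log h_\theta|$. Also $I(\mu e^{\theta J})=I(\mu)$. Integrating the speed over $0\le\theta\le1$ proves the lemma. ∎

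**Lemma 2.3** *If $V,V'\in\mathbb V_{n,m}$ and $\|V-V'\|\le\delta\le1/6$, then $V'=e^JV$ for some $J\in\mathfrak g$ with $\|J\|\le10\delta$.*

**Proof.** Let $P=VV^{\mathsf T}$, $P'=V'V'^{\mathsf T}$ and $M=V'V^{\mathsf T}+(\mathrm{Id}-P')(\mathrm{Id}-P)$. Then
$$M-\mathrm{Id}=(V'-V)V^{\mathsf T}+(P-P')(\mathrm{Id}-P)$$
has norm at most $3\delta$. Moreover $MV=V'$ and $M^{\mathsf T}MV=V$. Hence the orthogonal matrix $O=M(M^{\mathsf T}M)^{-1/2}$ satisfies $OV=V'$ and $\|O-\mathrm{Id}\|\le6\delta\le1$. Its principal logarithm belongs to $\mathfrak g$ and has norm at most $3\pi\delta$. ∎

The next lemma is responsible for the $\ell_2$-sum over scales. Its Gaussian counterpart is implicit in Mikulincer's work [9, Section 3.1], which builds on Lehec's use of the Föllmer drift [7]. We adapt that argument to a non-commutative group.

**Lemma 2.4** *If $H(\nu)<\infty$, then $W_2^2(\nu,\lambda)\le\pi^2\int_0^\infty H(\nu_r)\,dr$.*

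**Proof.** Replacing $\nu$ by $\nu_\eta$ and letting $\eta\to0$, we may assume that its density $\varphi$ is smooth and positive. Fix $S>0$ and put $\varphi_r=P_{S-r}\varphi$. Let $\beta$ be a standard Brownian motion in $\mathfrak g$. Solve the Stratonovich equation $dx_r=x_r\circ d\beta_r$, starting from an independent $x_0$ with law $\lambda$.

We work under the measure $\mathbb Q=\varphi(x_S)\mathbb P$, whose density process is $\varphi_r(x_r)$. Under $\mathbb Q$, the law of $x_r$ is $\nu_{S-r}$. By Girsanov's theorem,
$$\tilde\beta_r=\beta_r-\int_0^rv_p\,dp,\qquad v_r=\sum_e(L_e\log\varphi_r)(x_r)\,e,$$
is a Brownian motion independent of $x_0$. Define $y_r$ by $dy_r=y_r\circ d\tilde\beta_r$ and $y_0=x_0$. Then $y_S$ has law $\nu_{2S}$, and $R_r=x_ry_r^{-1}$ satisfies
$$dR_r=w_rR_r\,dr,\qquad R_0=\mathrm{Id},\qquad w_r=x_rv_rx_r^{-1}.$$

Put $D_a\psi(x)=\frac d{d\theta}\psi(e^{\theta a}x)|_{\theta=0}$. Then $\langle w_r,a\rangle=D_a\varphi_r(x_r)/\varphi_r(x_r)$. The numerator equals $P_{S-r}(D_a\varphi)(x_r)$, which is a $\mathbb P$-martingale. Thus $w_r$ is a bounded continuous $\mathbb Q$-martingale, and $\mathbb E_{\mathbb Q}|w_r|^2=I(\nu_{S-r})$.

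Consider the orthogonal matrices $N_r=\exp((S-r)w_r)R_r$. In Itô's formula, the term obtained by differentiating $S-r$ cancels the term containing $dR_r$. For $a,b\in\mathfrak g$, the second derivative of the exponential is
$$\exp''(a)[b,b]=2\iint_{0\le p\le p'\le1}e^{pa}\,b\,e^{(p'-p)a}\,b\,e^{(1-p')a}\,dp\,dp'.$$
By Cauchy–Schwarz, $|\operatorname{tr}(\exp''(a)[b,b]R)|\le|b|^2$ for every orthogonal $R$. Now use $|N_r-\mathrm{Id}|^2=2n-2\operatorname{tr}N_r$ and $|N_0-\mathrm{Id}|\le S|w_0|$, and integrate by parts twice:
$$\begin{aligned}
\mathbb E_{\mathbb Q}|x_S-y_S|^2=\mathbb E_{\mathbb Q}|N_S-\mathrm{Id}|^2
&\le S^2\,\mathbb E_{\mathbb Q}|w_0|^2+\int_0^S(S-r)^2\,d\,\mathbb E_{\mathbb Q}|w_r|^2\\
&=2\int_0^SrI(\nu_r)\,dr\le4\int_0^SH(\nu_r)\,dr.
\end{aligned}$$
Hence $W_2^2(\nu,\nu_{2S})\le\pi^2\int_0^SH(\nu_r)\,dr$. Let $S\to\infty$. ∎

**Proof of Proposition 2.1.** We first lift the problem to the group. Given a frame $V$, complete it to a matrix $\hat V\in SO(n)$ by adding columns. For a measure $\mu$ on $SO(n)$, let $\mu^V$ be the law of $x\hat V\kappa$, where $x$ has law $\mu$ and $\kappa$ is independent and uniform on the subgroup fixing the first $m$ basis vectors. This law does not depend on the completion. The map $\mu\mapsto\mu^V$ commutes with the heat flow, increases neither $H$ nor $W_2$, and satisfies $\mu^{OV}=(\mu O)^V$ for $O\in SO(n)$.

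For a $T$-valued function $\alpha$ of $U$, with Shannon entropy $\operatorname{Ent}\alpha$, define
$$\nu^\alpha=\sum_V\mathbb P(\alpha=V)\,\big(\operatorname{law}(U\mid\alpha=V)\big)^V.$$
The first $m$ columns of a matrix with this law are distributed as $U\alpha$. Conditioning $\lambda$ on an event of probability $p$ gives a measure with $H=\log(1/p)$. By convexity,
$$H(\nu^\alpha)\le\operatorname{Ent}\alpha.\tag{6}$$

Suppose that $\|\alpha-\alpha'\|\le\delta\le1/6$ pointwise. Let $\mu$ be the law of $U$ conditioned on an event $\{(\alpha,\alpha')=(V,V')\}$ of probability $p>0$. By Lemmas 2.2 and 2.3 and by (4),
$$W_2^2(\mu_r^V,\mu_r^{V'})\le W_2^2(\mu_r,\mu_re^J)\le\frac{C\delta^2}{n^2r}\log\frac1p.$$
Averaging over $(V,V')$ and using the joint convexity of $W_2^2$, we get
$$W_2^2(\nu_r^\alpha,\nu_r^{\alpha'})\le\frac{C\delta^2}{n^2r}\,(\operatorname{Ent}\alpha+\operatorname{Ent}\alpha').\tag{7}$$

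Next we construct the chain. Choose $(T_s)$ as in Definition 1.1, with $\sup_V\sum_s2^sd(V,T_s)\le2\gamma_1(T)$ and $T_s=T$ for large $s$. For $j\ge4$, let $s_j$ be the least $s$ for which $d(\tau,T_s)\le2^{-j}$, and let $\tau_j$ be a point of $T_{s_j}$ nearest to $\tau$. Then $\|\tau_j-\tau_{j+1}\|\le2^{1-j}\le1/8$, and $\tau_j=\tau$ for large $j$.

Put $\eta_j=\operatorname{Ent}\tau_j$. If $2^{-j}\ge\operatorname{diam}T$, then $\eta_j=0$. In general, give each pair $(s,V)$ with $V\in T_s$ the weight $2^{-s-1}2^{-2^s}$. The weights sum to at most one, so Gibbs' inequality for the pair $(s_j,\tau_j)$ yields
$$\eta_j\le2\,\mathbb E2^{s_j}\le2+2\,\mathbb E\sum_s2^s\mathbf 1_{\{d(\tau,T_s)>2^{-j}\}}.$$
Since $\operatorname{diam}T\le2\gamma_1(T)$, it follows that
$$\sum_{j\ge4}2^{-j}\eta_j\le C\gamma_1(T).\tag{8}$$

Let $\nu=\nu^\tau$ and $r_j=2^{-j}/n$. By (7) and the triangle inequality,
$$W_2(\nu_{r_j},\nu_{r_j}^{\tau_j})\le\frac C{n\sqrt{r_j}}\sum_{i\ge j}2^{-i}\sqrt{\eta_i}.$$
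Apply (5) to these two measures with $r=r_j$. Using (6) and Cauchy–Schwarz,
$$H(\nu_{2r_j})\le\eta_j+C\Big(\sum_{i\ge j}2^{j-i}\sqrt{\eta_i}\Big)^2\le C\sum_{i\ge j}2^{3(j-i)/2}\eta_i.$$
Use the monotonicity of $H(\nu_r)$ on the intervals $[2r_j,4r_j]$, $j\ge5$, and its exponential decay (4) on $[2r_4,\infty)$. Together with (8), this gives
$$\int_0^\infty H(\nu_r)\,dr\le\frac Cn\sum_{j\ge4}2^{-j}H(\nu_{2r_j})\le\frac Cn\sum_{i\ge4}2^{-i}\eta_i\sum_{j\le i}2^{(j-i)/2}\le\frac{C\gamma_1(T)}n.$$
Apply Lemma 2.4 and keep the first $m$ columns. ∎

**Proof of Theorem 1.3.** Passing to a subset increases $\gamma_1$ by a factor of at most 2, so by monotone convergence we may assume that $T$ is finite. Proposition 2.1, applied to a maximizer of $V\mapsto f(UV)$, gives (1). The functions $U\mapsto\sup_V(\pm f(UV))$ are 1-Lipschitz, so the second assertion follows from concentration on $SO(n)$. ∎

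**Remark:** Lemma 2.2 also gives the analogue for frames of [5, Lemma 4.2]. With $\delta=\|V-V'\|$,
$$\mathbb P\big(|f(UV)-f(UV')|>u\sqrt{\delta/n}\big)\le2e^{-cu^2}.$$
For $\delta>1/6$ this is ordinary concentration. Otherwise, let $\mu$ be the law of $U$ conditioned on the event $f(UV)-f(UV')>u\sqrt{\delta/n}$, and let $p>0$ be the probability of this event. The heat flow has speed at most $\frac12\sqrt{I(\mu_r)}$, so (4) gives $W_2(\mu,\mu_r)\le\sqrt{2r\log(1/p)}$. With $J$ as in Lemma 2.3,
$$u\sqrt{\delta/n}\le W_2(\mu,\mu e^J)\le C\Big(\sqrt r+\frac\delta{n\sqrt r}\Big)\sqrt{\log(1/p)}.$$
Take $r=\delta/n$, and repeat the argument for $-f$.

## 3 Gaussian processes

**Proof of Theorem 1.4, upper bound.** Let $X_t=A_tg$ be a Gaussian family and let $f$ be 1-Lipschitz. For large $n$, append zero rows to $A_t^{\mathsf T}$ to obtain $V_t\in\mathbb V_{n,k}$. The map $t\mapsto V_t$ is 1-Lipschitz, and so is the function $f_n(V)=n^{-1/2}f(\sqrt n\,V^{\mathsf T}e_1)$. We have
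$$\sqrt n\,f_n(UV_t)=f(A_tg_n),$$
where $g_n$ consists of the first $N$ coordinates of $\sqrt n\,U^{\mathsf T}e_1$. As $n\to\infty$, $g_n$ converges in law to $g$, while $\mathbb E|g_n|^2=N$. Hence
$$\sqrt n\,\Big(\mathbb E\max_tf_n(UV_t)-\bar f_n\Big)\longrightarrow\mathbb E\max_t\big(f(X_t)-\mathbb Ef(X_t)\big),$$
and (1) gives the claim. ∎

The same limit transfers lower bounds from Gaussian families to frames. Our lower bound is assembled from Lipschitz functions of size $q^{-1/2}$ that change sign under a rotation by $\pi/q$. We identify $\mathbb C^M$ with $\mathbb R^{2M}$.

**Lemma 3.1** *Let $c_0=1/(4e^2)$. For every integer $q\ge1$ there are $M$ and a 1-Lipschitz function $h_q:\mathbb C^M\to\mathbb R$ such that, for a standard Gaussian $z$,*
$$h_q(e^{i\pi/q}\,\cdot)=-h_q,\qquad\sup|h_q|\le q^{-1/2},\qquad\mathbb E|h_q(z)|\ge c_0q^{-1/2}.$$

**Proof.** Let $\Phi$ be the polynomial $\sum_{b\le N}\operatorname{Re}\prod_{j\le q}z_{b,j}$, normalized to have variance one. By the central limit theorem, $\mathbb E|\Phi|\ge1/2$ when $N$ is large. Let $Q_r$ be the Ornstein–Uhlenbeck semigroup, and set
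$$\chi=Q_{1/q}(\operatorname{sign}\Phi),\qquad h_q=q^{-1/2}\chi.$$
The first two properties hold because $Q_r$ commutes with rotations and $|\chi|\le1$. The standard estimate $|\nabla Q_r\psi|\le(e^{2r}-1)^{-1/2}\sup|\psi|$ shows that $h_q$ is 1-Lipschitz. Finally, $\Phi$ is multilinear and homogeneous of degree $q$, so $Q_{1/q}\Phi=\Phi/e$. Therefore
$$\mathbb E|\chi|\ge\mathbb E\chi^2\ge(\mathbb E\chi\Phi)^2=e^{-2}(\mathbb E|\Phi|)^2\ge c_0.\qquad∎$$

We need the following special case of Talagrand's partitioning theorem.

**Theorem 3.2** [14, Theorem 1.3.2] *Let $p\ge1$ be an integer and let $\kappa>0$. Let $F_0\ge F_1\ge\dots\ge0$ be functions on the subsets of $(T,d)$, each increasing under inclusion. Suppose that*
$$F_s\Big(\bigcup_\ell B_\ell\Big)\ge\kappa a2^s+\min_\ell F_{s+1}(B_\ell)$$
*whenever $s\ge0$, $a>0$, the $2^{2^{s+p}}$ points $t_\ell\in T$ have mutual distances at least $a$, and each $B_\ell$ is a non-empty subset of the ball of radius $a/4$ about $t_\ell$. Then*
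$$\gamma_1(T,d)\le C(p,\kappa)\,\big(F_0(T)+\operatorname{diam}T\big).$$

**Proof of Theorem 1.4, lower bound.** We may assume that $D=\operatorname{diam}T>0$. A *model* consists of finitely many integers $q_j\ge1/D$, 1-Lipschitz functions $\theta_j:T\to\mathbb R$, and a non-empty closed convex set $K$ in the Euclidean space with coordinates indexed by $j$. Given independent standard Gaussian vectors $z_j$ of the appropriate dimensions, put
$$X_t=\big(e^{i\theta_j(t)}z_j\big)_j,\qquad Y_t=\big(h_{q_j}(e^{i\theta_j(t)}z_j)\big)_j.$$
Then $(X_t)$ is a Gaussian family over $(T,d)$, and $\operatorname{dist}(Y_t,K)$ is a fixed 1-Lipschitz function of $X_t$. For $B\subset T$, let
$$G_s(B)=\sup\ \mathbb E\max_{t\in B}\operatorname{dist}^2(Y_t,K),$$
where the supremum is over models with $\mathbb P(Y_t\notin K)\le2^{-2^s}$. This probability does not depend on $t$.

We first relate $G_0$ to $\Delta$. Let $Z=\max_t\operatorname{dist}(Y_t,K)$, and let $u$ be a subgradient of $\operatorname{dist}(\cdot,K)$ at a maximizing $Y_t$, so that $|u|\le1$. Resampling $z_j$ decreases $Z$ by at most $2\sqrt D\,|u_j|$. The Efron–Stein inequality gives $\operatorname{Var}Z\le4D$. The same variance bound holds for a single $\operatorname{dist}(Y_t,K)$. If this variable vanishes with probability at least $1/2$, its mean is therefore at most $\sqrt{8D}$. Consequently,
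$$\Delta(T,d)\ge\sqrt{G_0(T)}-5\sqrt D.\tag{9}$$
In particular, $G_0(T)$ is finite.

Next, choose $t_0,t_1$ at distance $D$, and take $q=\lceil\pi/D\rceil$ and $\theta=\min\{\pi/q,d(\cdot,t_0)\}$. The centered process $h_q(e^{i\theta(t)}z)$ takes opposite values at $t_0$ and $t_1$. Since $D\le2$,
$$\Delta(T,d)\ge\mathbb E|h_q(z)|\ge c\sqrt D.\tag{10}$$

It remains to verify a growth condition. Let $p$ be a large absolute constant, and let $s,a,B_\ell$ be as in Theorem 3.2. The sets $B_\ell$ are at mutual distance at least $a/2$, and $a\le D\le2$. Put $L=2^{s+p}$ and index these sets by $\ell\in\{0,1\}^L$. Set $q=\lceil2\pi/a\rceil\le9/a$. Define a model with $L$ coordinates by $q_j=q$ and
$$\theta_j(t)=\min\Big\{\frac\pi q,\ d\Big(t,\bigcup_{\ell:\,\ell_j=0}B_\ell\Big)\Big\},\qquad K^*=\Big\{y\in\mathbb R^L:\sum_jy_j\le\frac{c_0L}{2\sqrt q}\Big\}.$$
For $t\in B_\ell$ its vector is $Y_t^*=((-1)^{\ell_j}h_q(z_j))_j$. Hoeffding's inequality gives $\mathbb P(Y_t^*\notin K^*)\le e^{-c_0^2L/8}$ for each fixed $t$. On the other hand, we can choose a random index $\ell^*$ for which all the coordinates are non-negative. For $t\in B_{\ell^*}$, Jensen's inequality then gives
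$$\mathbb E\operatorname{dist}^2(Y_t^*,K^*)=\frac1L\,\mathbb E\Big(\sum_j|h_q(z_j)|-\frac{c_0L}{2\sqrt q}\Big)_+^2\ge\frac{c_0^2L}{4q}\ge ca2^s.$$

For each $\ell$, take any model allowed in the definition of $G_{s+p+1}(B_\ell)$. Join all these models to the one just constructed, using independent Gaussian vectors, and let $K$ be the product of their convex sets. If $p$ is large enough,
$$\mathbb P(Y_t\notin K)\le e^{-c_0^2L/8}+2^L2^{-2L}\le2^{-2^s}.$$
Squared distances to a product set add, and $\ell^*$ is independent of the models attached to the sets $B_\ell$. Choosing first $\ell^*$ and then the best $t\in B_{\ell^*}$, we conclude that
$$G_s\Big(\bigcup_\ell B_\ell\Big)\ge ca2^s+\min_\ell G_{s+p+1}(B_\ell).$$
By monotonicity under inclusion, the functions $F_s=G_s+\dots+G_{s+p}$ satisfy the hypothesis of Theorem 3.2. Hence, by (9) and (10),
$$\gamma_1(T,d)\le C(G_0(T)+D)\le C\Delta^2(T,d).\qquad∎$$

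We turn to convex functions. The next lemma is a Gaussian change of variables, in the spirit of the monotone shifts of Üstünel and Zakai [15]. Convexity and skew-symmetry together make the change of variables injective, with Jacobian at least one.

**Lemma 3.3** *Let $f:\mathbb R^k\to\mathbb R$ be smooth and convex. Let $A,B$ be $k\times N$ matrices such that $AB^{\mathsf T}$ is skew-symmetric. For a standard Gaussian $g\in\mathbb R^N$,*
$$\mathbb E\exp\Big(\langle\nabla f(Ag),Bg\rangle-\tfrac12|B^{\mathsf T}\nabla f(Ag)|^2\Big)\le1.$$

**Proof.** Let $\Psi(x)=x-B^{\mathsf T}\nabla f(Ax)$. Suppose that $\Psi(x)=\Psi(x')$, and put $u=\nabla f(Ax)$ and $u'=\nabla f(Ax')$. Then
$$\langle u-u',Ax-Ax'\rangle=\langle u-u',AB^{\mathsf T}(u-u')\rangle=0.$$
By convexity, this forces $f(Ax')=f(Ax)+\langle u,Ax'-Ax\rangle$. Thus $Ax'$ minimizes $f-\langle u,\cdot\rangle$, so $u'=u$ and $x'=x$. Hence $\Psi$ is injective.

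With $S=(\nabla^2f(Ax))^{1/2}$,
$$\det\Psi'(x)=\det(\mathrm{Id}-B^{\mathsf T}S^2A)=\det(\mathrm{Id}-SAB^{\mathsf T}S)\ge1,$$
because $SAB^{\mathsf T}S$ is skew-symmetric. Therefore $(2\pi)^{-N/2}\int e^{-|\Psi(x)|^2/2}dx\le1$. Expanding the square proves the lemma. ∎

**Proof of Theorem 1.5.** Mollification preserves convexity and keeps gradients in $\Lambda$, so we may assume that $f$ is smooth. Write $X_s=(M+R)g$ and $X_t=(M-R)g$. Equality of the covariances means that $MR^{\mathsf T}$ is skew-symmetric.

We use a variant of the Maurey–Pisier interpolation [11]. Let $\tilde g=(g,g')$, where $g'$ is an independent copy of $g$, and consider the block matrices
$$A_\theta=(M+\cos\theta\,R,\ \sin\theta\,R),\qquad B_\theta=\frac d{d\theta}A_\theta=(-\sin\theta\,R,\ \cos\theta\,R).$$
Then $A_\theta B_\theta^{\mathsf T}=-\sin\theta\,MR^{\mathsf T}$ is skew-symmetric, and $|B_\theta^{\mathsf T}u|=|R^{\mathsf T}u|\le d_\Lambda(s,t)/2$ for $u\in\Lambda$. Moreover, $A_0\tilde g=X_s$ and $A_\pi\tilde g=X_t$. By Jensen's inequality, and Lemma 3.3 applied to $A_\theta$ and $-\pi bB_\theta$,
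$$\mathbb Ee^{b(f(X_s)-f(X_t))}\le\frac1\pi\int_0^\pi\mathbb Ee^{-\pi b\langle\nabla f(A_\theta\tilde g),B_\theta\tilde g\rangle}\,d\theta\le e^{\pi^2b^2d_\Lambda^2(s,t)/8}.$$
This is (2). The last assertion is the generic chaining bound for processes with subgaussian increments [14]. ∎

**Remark:** Without equality of laws there is no bound in terms of $\gamma_1$ and $\gamma_2$, even for convex $f$ and after centering. Let $y\in\mathbb R^L$ and $z\in\mathbb R^N$ be independent standard Gaussian vectors. Put $X_t=(y,tz)$ for $t\in T=\{t_j=1+j/L:1\le j\le L\}$. The associated metric is $|s-t|$, so both functionals are bounded by an absolute constant. The function
$$f(y,z)=\max_{i\le L}\big(y_i+t_i|z|-t_i^2\sqrt N/2\big)$$
is convex and $\sqrt5$-Lipschitz. With $\zeta=|z|-\sqrt N$, which satisfies $\mathbb E\zeta^2\le2$,
$$f(X_{t_j})-t_j^2\sqrt N/2=\max_i\big(y_i+t_it_j\zeta-(t_i-t_j)^2\sqrt N/2\big).$$
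As $N\to\infty$, the right side differs from $y_j+t_j^2\zeta$ by $o(1)$ in $L_1$. So for large $N$, the centered process has expected maximum at least $c\sqrt{\log L}-C$.

## 4 Applications to random sections

**Proof of Corollary 1.6.** Let $T$ be the set of $m$-frames lying in $\mathbb R^k\subset\mathbb R^n$. Then $UT$ is the set of frames lying in $E=U\mathbb R^k$. The set $T$ is contained in the unit ball of a normed space of dimension $km$, so it has $\delta$-nets of cardinality at most $(1+2/\delta)^{km}$. It follows that
$$\gamma_1(T)\le C\sum_{s\ge0}2^s\,2^{-2^s/(km)}\le Ckm.$$
Apply Theorem 1.3 with $u=\varepsilon\sqrt n/2$. ∎

To see that the condition on $km$ is optimal, take $f(V)=m^{-1/2}\sum_{i\le m}V_{ii}$, which is 1-Lipschitz with mean zero. Its maximum over the frames in $E$ is $m^{-1/2}\|B\|_{S_1}$, where $B$ is the upper left $m\times k$ block of $U$ and $\|\cdot\|_{S_1}$ is the trace norm. We have $\mathbb E|B|^2=mk/n$ and $\mathbb E\operatorname{tr}\big((BB^{\mathsf T})^2\big)\le Cmk^2/n^2$. Hölder's inequality gives $\mathbb E\|B\|_{S_1}\ge cm\sqrt{k/n}$, so the expected maximum is at least $c\sqrt{km/n}$.

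**Proof of Corollary 1.7.** We may assume that $\bar f=0$. Then $|f|\le2$, so we may also assume that $\varepsilon\le2$. The extension $F(x)=|x|f(x/|x|)$ is 4-Lipschitz and has Gaussian mean zero.

Let $G$ be an $n\times k$ complex matrix whose entries have independent standard Gaussian real and imaginary parts. Then $(Gt)$ is a Gaussian family over the unit sphere of $\mathbb C^k$, and the $\gamma_1$ functional of that sphere is at most $Ck$. Apply the upper bound of Theorem 1.4, through finite subsets, to the functions $\pm F/4$ and $-|\cdot|$. Since $\mathbb E|Gt|\ge\sqrt n$,
$$\mathbb E\sup_t\big(\pm F(Gt)\big)\le C\sqrt k,\qquad\mathbb E\inf_t|Gt|\ge\sqrt n-C\sqrt k.$$
These three functions of $G$ are 4-Lipschitz. If $k\le c\varepsilon^2n$, Gaussian concentration shows that with probability at least $1-3e^{-c'\varepsilon^2n}$,
$$\sup_t|F(Gt)|\le\varepsilon\sqrt n/2\qquad\text{and}\qquad\inf_t|Gt|\ge\sqrt n/2.$$
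On this event $|f|\le\varepsilon$ on the unit sphere of the range of $G$, which is a uniformly random subspace. ∎

For norms, Theorem 1.5 yields a single subspace that is almost Euclidean in a whole family of positions.

**Corollary 4.1** *Let $\|\cdot\|_Y\le|\cdot|$ be a norm on $\mathbb R^N$, put $M=\mathbb E\|g\|_Y$, and let $\mathcal O\subset O(N)$. Suppose that*
$$k+\gamma_2^2(\mathcal O,\|\cdot\|)\le c\varepsilon^2M^2.$$
*If $G$ is a standard Gaussian $N\times k$ matrix, then with probability at least $1-2e^{-c'\varepsilon^2M^2}$,*
$$(1-\varepsilon)M\le\|OGt\|_Y\le(1+\varepsilon)M\qquad\text{for all }O\in\mathcal O,\ t\in S^{k-1}.$$

**Proof.** The vectors $OGt$ form a Gaussian family over $\mathcal O\times S^{k-1}$, equipped with the sum of the two metrics. The $\gamma_2$ functional of this space is at most $C(\gamma_2(\mathcal O)+\sqrt k)$. Apply Theorem 1.5 to its finite subsets, with $\Lambda$ the Euclidean unit ball. This gives
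$$\mathbb E\sup_{O,t}\pm\big(\|OGt\|_Y-M\big)\le C\big(\gamma_2(\mathcal O)+\sqrt k\big)\le\varepsilon M/2.$$
Both suprema are 1-Lipschitz functions of $G$, so Gaussian concentration completes the proof. ∎

When $\mathcal O$ is a single point, this is the Gordon–Schechtman form of Dvoretzky's theorem. The proof of Lemma 3.3 uses the linear structure of Gauss space. We do not know whether, for convex $f$, the term $\sqrt{\gamma_1(T)}$ in Theorem 1.3 can likewise be replaced by $\gamma_2(T)$ uniformly in $m$.
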